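# Exact Forward Stability Exponents of the Post-Activation ResNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original residual network (ResNet) applies a ReLU after every addition. Zhang and Schaeffer interpreted this activation as an obstacle in a differential inclusion and bounded the growth and the sensitivity of the features from above. In this work, we determine both quantities exactly for the original layer, including batch normalization, at the standard Gaussian initialization. After $L$ layers the squared norm of the features is asymptotic to $L$. Their squared derivative with respect to the input is asymptotic to a constant times $L^\gamma$, where $\gamma\approx2.717$ solves a transcendental equation derived from Lévy's arcsine law. Two inputs keep correlated features only if their distance is $O(L^{-(\gamma-1)/2})$, and on this scale the correlation has a nontrivial infinite-depth limit. Without normalization and with suitably decreasing step sizes, the obstacle is stabilizing and the exponent is about $0.209$. We locate the transition between these two behaviors. The results hold for fully connected networks whose width and effective batch dimension exceed a fixed power of the depth.

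***Keywords—*** Residual Neural Networks, Batch Normalization, Stability, Differential Inclusions, Reflected Random Walks, Arcsine Law.

## 1 Introduction

The residual layer of He, Zhang, Ren, and Sun [9] has the form $x\mapsto(x+f(x))_+$, where the branch $f$ contains two linear maps, each followed by batch normalization [11]. In [10], the same authors found that this *post-activation* layer becomes hard to train at about a thousand layers. The difficulty is much reduced when the outer ReLU is moved into the branch, so that the shortcut becomes the identity.

Zhang and Schaeffer [25] observed that the outer ReLU is a projection onto the obstacle $x\ge0$, so that the network discretizes a differential inclusion. They bounded the growth of the features and their sensitivity to perturbations by the same exponential factor. The term contributed by the obstacle has a favorable sign and is discarded in these estimates. They also noted that batch normalization controls the features in experiments, and asked for an analysis of such stabilizers.

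Exact results on signal propagation usually concern wide networks with random weights. An order-to-chaos transition for feedforward networks was found in [18, 21]. In [22], it was shown that batch normalization makes their gradients grow exponentially, at the rate $\pi/(\pi-1)$ for ReLU and large batches. Identity shortcuts replace several of the exponential laws by power laws [2, 13, 23], and joint limits in width and depth were obtained in [8, 14]. These works on ResNets use the fact that a neuron is a linear combination of its increments, which fails when there is a ReLU on the shortcut.

Less is known about the original layer. In [24], it was shown that a branch factor of order $L^{-1/2}$ keeps the forward and backward propagation bounded. For the normalized network, a lower bound of order $L$ on the squared norm of the features was derived there under an independence assumption. Numerical observations appear in [4]. To our knowledge, the sensitivity of this network has not been determined, even at infinite width.

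### 1.1 Contributions of this Work

We compute the effect of the obstacle. In a wide random network, each neuron performs a random walk reflected at zero, and it loses all earlier perturbations whenever it touches the obstacle. The time of the last contact follows the arcsine law. This leads to a renewal equation in the logarithm of the depth. For the batch-normalized network, the squared sensitivity grows like $L^\gamma$, where $\gamma$ is the positive root of

$$\gamma=\frac{\pi^2}{(\pi-1)(\pi-2)}\left(1-\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma+1)}\right),\qquad \gamma\approx2.717 .$$

We also treat perturbations of finite size. The correlation between the features of two fixed inputs decays with a second explicit exponent, approximately as $L^{-0.908}$. Inputs at distance of order $L^{-(\gamma-1)/2}$ have a limiting correlation, which is described by a stochastic version of the inclusion in [25]. Finally, we introduce variants in which only a fraction of the mean is subtracted. They have an order-to-chaos transition at an explicit value of this fraction.

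The results are proved for finite networks, in both the test mode and the training mode of batch normalization. No independence between the weights and the gradients is assumed.

### 1.2 Overview

Section 2 defines the networks. Section 3 treats the infinite-width system and its continuous-time limit. Section 4 contains the results for finite networks, including the main result, Theorem 4.2. Section 5 compares the exponents with those of identity shortcuts. The proofs are in Appendix A, and the classical results that they use are stated in Appendix B.

## 2 Basic Properties of Random ResNet Layers

**Notation 2.1.** Inputs are unit vectors in $\mathbb R^D$, $D\ge2$, with Euclidean norm $|u|$ and inner product $u\cdot v$. For features in $\mathbb R^d$, $d\ge3$, we use $\langle x,y\rangle:=\frac1d\sum_ix_iy_i$ and $\|x\|^2:=\langle x,x\rangle$. The letters $C$ and $\delta$ denote positive constants, large and small respectively, which may change from line to line. Unless stated otherwise, they depend only on the parameter $\theta$ introduced below.

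### 2.1 Weights and Batch Normalization

The entries of $A^0\in\mathbb R^{d\times D}$ are $\mathcal N(0,1)$, those of $A_1^n,A_2^n\in\mathbb R^{d\times d}$ are $\mathcal N(0,1/d)$, and all are independent. Fix a batch $u_1,\dots,u_m$. If $z$ is a feature depending on the input, its batch normalization is

$$B(z)_i(u):=\frac{z_i(u)-\mu_i}{\sigma_i},\qquad \mu_i:=\frac1m\sum_{j=1}^mz_i(u_j),\qquad \sigma_i^2:=\frac1m\sum_{j=1}^m(z_i(u_j)-\mu_i)^2, \tag{2.1}$$

with $B(z)_i:=0$ if $\sigma_i=0$. The scale and shift have their usual initial values, $1$ and $0$.

**Definition 2.2.** The network **ResNet-BN** is given by $x^1:=(A^0u)_+$ and

$$x^{n+1}:=\Big(x^n+B\big(A_2^n\,(B(A_1^nx^n))_+\big)\Big)_+ . \tag{2.2}$$

We write $x^L$ and $y^L$ for the outputs associated with inputs $u$ and $v$. In *test mode*, both are computed with the same batch. In *training mode*, $u=u_1$, and $y^L$ is computed with the batch in which $u_1$ is replaced by $v$. The size of the network and of the batch enter through

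$$\eta:=\frac1d+\frac1{m^2}\sum_{j,l=1}^m(u_j\cdot u_l)^2 . \tag{2.3}$$

The second term is the reciprocal of the effective dimension of the batch. It is at least $1/m$, and for independent uniform inputs its mean is at most $1/m+1/D$.

### 2.2 Activation

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians with partial sums $S_n$, where $S_0=0$. The outer ReLU produces Lindley's recursion [16]:

$$X_0:=0,\qquad X_n:=(X_{n-1}+\xi_n)_+=S_n-\min_{0\le j\le n}S_j . \tag{2.4}$$

For $1\le k\le n$ we have, almost surely,

$$\frac{\partial X_n}{\partial\xi_k}=\mathbf 1\{M_{n,k}>0\},\qquad M_{n,k}:=\min_{k\le j\le n}S_j-\min_{0\le j<k}S_j . \tag{2.5}$$

Thus a perturbation entering at layer $k$ survives exactly when the last contact with the obstacle precedes $k$. The probability of this event is close to $F(k/n)$, where

$$F(t):=\frac2\pi\arcsin\sqrt t .$$

### 2.3 Variants of ResNet

Fix $\theta\in[0,1]$ and set

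$$w_n:=\mathbb E(X_n-\theta\,\mathbb EX_n)^2,\qquad N_n(x):=\frac{x-\theta\,\mathbb EX_n}{\sqrt{w_n}} .$$

The map $N_n$ is applied element-wise. As in [1], it normalizes by precomputed constants.

**Definition 2.3.** The network **ResNet($\theta$)** is given by $x^1:=(A^0u)_+$ and

$$x^{n+1}:=\Big(x^n+A_2^n\,N_1\big((A_1^nN_n(x^n))_+\big)\Big)_+ . \tag{2.6}$$

For this network we set $\eta:=1/d$.

ResNet(0) is the unnormalized network of [25], with zero biases and step sizes $\tau_n=\sqrt{2/w_n}\sim\sqrt{2/n}$. We will see that ResNet(1) is the large-batch form of ResNet-BN. With $b:=\theta(2-\theta)$, define

$$\chi:=\frac{\pi}{\pi-b},\qquad \omega:=1-\frac{2b}\pi,\qquad \lambda:=\frac\chi\omega=\frac{\pi^2}{(\pi-b)(\pi-2b)} . \tag{2.7}$$

The constant $\lambda$ increases from $1$ at $\theta=0$ to about $4.037$ at $\theta=1$. It equals $2$ at

$$\theta_*:=1-\sqrt{1-\pi(3-\sqrt5)/4}\approx0.368 .$$

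## 3 Infinite-width ResNet System

For $r\in[-1,1]^n$, let $(\xi_k,\xi_k')$ be independent standard Gaussian pairs with correlations $r_k$. Let $X_n$ and $Y_n$ be the walks (2.4) driven by $\xi$ and $\xi'$, and set

$$\Phi_n(r):=\mathbb E\,[N_n(X_n)N_n(Y_n)],\qquad \kappa:=\Phi_1 . \tag{3.1}$$

The function $\kappa$ is a shifted and rescaled arc-cosine kernel [5]. For two inputs with $u\cdot v=\rho$, the infinite-width system is

$$\rho_1:=\rho,\qquad c_n:=\Phi_n(\rho_1,\dots,\rho_n),\qquad \rho_{n+1}:=\kappa(c_n). \tag{3.2}$$

Here $c_n=c_n(\rho)$ is the inner product of the normalized features in layer $n$. Because of the obstacle, it depends on the entire history $\rho_1,\dots,\rho_n$.

### 3.1 Stability of the Infinite-width System

**Theorem 3.1 (Sensitivity Exponent).** *For each $\theta\in[0,1]$ there is a unique $\gamma=\gamma(\theta)>0$ with*

$$\lambda\int_0^1t^{\gamma-1}F(t)\,dt=1,\quad\text{that is,}\quad\gamma=\lambda\left(1-\frac{\Gamma(\gamma+\frac12)}{\sqrt\pi\,\Gamma(\gamma+1)}\right). \tag{3.3}$$

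*The limit $K:=\lim_nn^{1-\gamma}c_n'(1)$ exists in $(0,\infty)$, and $0\le c_n'(\rho)\le c_n'(1)$ on $[-1,1]$. Moreover, $\gamma-1$ has the sign of $\theta-\theta_*$.*

The quantity $c_n'(1)$ is the squared sensitivity relative to the size of the features. For $\theta=\theta_*$ it stays between two positive constants at all depths. Below $\theta_*$, the exponent governs perturbations of every size.

**Theorem 3.2 (Ordered Phase).** *If $\theta<\theta_*$, then for all $n\ge1$ and $\rho\in[-1,1]$,*

$$C^{-1}(1-\rho)\,n^{\gamma-1}\le1-c_n(\rho)\le C(1-\rho)\,n^{\gamma-1}.$$

When the full mean is subtracted, distinct inputs decorrelate.

**Theorem 3.3 (Decay of Correlations).** *Let $\theta=1$. There is a unique $\beta\in(0,1)$ with*

$$\frac\lambda2\int_0^1t^{\beta-1}F(t)^2\,dt=1 . \tag{3.4}$$

*For every $\rho\in[-1,1)$, the limit $\Lambda(\rho):=\lim_nn^{1-\beta}c_n(\rho)$ exists and is finite. It has the sign of $\rho$ and vanishes only at $\rho=0$.*

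### 3.2 Continuous-time Limit

Let $\theta=1$. The continuous-time form of Equation (3.2) is

$$dX\in dW-\partial I_{\mathbb R_+}(X),\qquad dY\in dW'-\partial I_{\mathbb R_+}(Y),\qquad d[W,W']=\kappa(c(t))\,dt. \tag{3.5}$$

Here $I_{\mathbb R_+}$ is the convex indicator function, $W$ and $W'$ are standard Brownian motions, and $c(t)$ is the correlation coefficient of $X(t)$ and $Y(t)$. The inclusions start at zero and are understood in Skorokhod's sense, so that $X(t)=W(t)-\min_{[0,t]}W$.

For measurable $r:[0,1]\to[-1,1]$, let $\Phi[r]$ be the correlation coefficient of $X(1)$ and $Y(1)$ when $d[W,W']=r(t)\,dt$.

**Theorem 3.4 (Infinite-depth Limit).** *Let $\theta=1$. There is a unique measurable $\Psi:[0,\infty)\to[0,1]$ such that*

$$\Psi(z)=\Phi\big[t\mapsto\kappa(\Psi(zt^{\gamma-1}))\big],\qquad\Psi(z)=1-Kz+O(z^{18/17})\ \text{ as }z\to0 . \tag{3.6}$$

*It is the Laplace transform of a probability measure on $(0,\infty)$, and hence decreases strictly from $1$ to $0$. As $n\to\infty$,*

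$$\sup_{\rho\in[-1,1]}\big|c_n(\rho)-\Psi\big((1-\rho)n^{\gamma-1}\big)\big|\to0 . \tag{3.7}$$

*In addition, $1-c_n(\rho)\sim K(1-\rho)n^{\gamma-1}$ whenever $\rho<1$ and $(1-\rho)n^{\gamma-1}\to0$.*

By Brownian scaling, $c(t)=\Psi(zt^{\gamma-1})$ solves Equation (3.5) for every $z\ge0$. The choice $z=0$ gives $X=Y$, while for $z>0$ two paths with the same initial value separate. Thus the uniqueness proved in [25] for bounded coefficients fails in the infinite-depth limit of the normalized network.

## 4 Forward Stability of ResNet-BN and Its Variants

The error in the infinite-width description grows only polynomially with the depth. It is also uniform in the distance between the inputs, which allows us to pass to derivatives. For a unit vector $\dot u\perp u$, let $\dot x^L$ be the right derivative of $y^L$ at $t=0$ along $v=u\cos t+\dot u\sin t$.

**Theorem 4.1 (Finite Networks).** *Consider ResNet($\theta$), or ResNet-BN in either mode, in which case we put $\theta=1$. There are $C,\delta>0$ such that the following holds with $\varepsilon:=CL^C\eta^\delta$. For every $L\ge1$ and all inputs $u\ne v$, with probability at least $1-\varepsilon$,*

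$$\big|\|x^L\|^2-\mathbb EX_L^2\big|\le\varepsilon,\qquad\big|\langle N_L(x^L),N_L(y^L)\rangle-c_L(\rho)\big|\le\varepsilon,$$

$$\left|\frac{\|x^L-y^L\|^2}{|u-v|^2}-w_L\frac{1-c_L(\rho)}{1-\rho}\right|\le\varepsilon,$$

*where $\rho=u\cdot v$. For every $u$ and $\dot u$, with probability at least $1-\varepsilon$, the derivative $\dot x^L$ exists and $\big|\|\dot x^L\|^2-w_Lc_L'(1)\big|\le\varepsilon$.*

In the next two theorems, $L\to\infty$ and $\eta\le L^{-C_0}$, where $C_0$ is a sufficiently large constant. The inputs, the batch, and the dimensions may depend on $L$, but not on the weights. Convergence is in probability.

**Theorem 4.2 (Forward Stability, ResNet-BN).** *Let $\gamma\approx2.717$, $\beta\approx0.092$, $K$, $\Lambda$, and $\Psi$ be as in Section 3 with $\theta=1$. In both test mode and training mode:*

1. *$L^{-1}\|x^L\|^2\to1$.*
2. *$L^{-\gamma}\|\dot x^L\|^2\to(1-2/\pi)K$. The same limit holds for $L^{-\gamma}\|x^L-y^L\|^2/|u-v|^2$ if $0<|u-v|=o(L^{-(\gamma-1)/2})$.*
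3. *For arbitrary $u\neq v$,*
$$\langle N_L(x^L),N_L(y^L)\rangle-\Psi\big(\tfrac12|u-v|^2L^{\gamma-1}\big)\to0 .$$
4. *If $u\cdot v=\rho<1$ is fixed, then $L^{1-\beta}\langle N_L(x^L),N_L(y^L)\rangle\to\Lambda(\rho)$.*

Part 3 gives a sharp stability radius. The correlation tends to $1$ if and only if $|u-v|L^{(\gamma-1)/2}\to0$, and it tends to $0$ if and only if $|u-v|L^{(\gamma-1)/2}\to\infty$.

**Theorem 4.3 (Forward Stability, ResNet($\theta$)).** *For each $\theta\in[0,1]$, we have $L^{-1}\|x^L\|^2\to1$ and $L^{-\gamma}\|\dot x^L\|^2\to\omega K$. If $\theta<\theta_*$, then for any pair of inputs, with probability tending to one,*

$$C^{-1}L^\gamma|u-v|^2\le\|x^L-y^L\|^2\le CL^\gamma|u-v|^2 .$$

Since $\gamma(0)\approx0.209$, perturbations in the unnormalized network grow only like a small power of the norm of the features. An estimate which discards the obstacle term gives the same rate for both quantities and cannot detect this.

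## 5 Comparison with Identity Shortcuts

If the outer ReLU is deleted, then $X_n=S_n$ and the infinite-width system becomes $c_n=\frac1n\sum_{k\le n}\rho_k$, $\rho_{n+1}=\kappa(c_n)$. If it is moved into the branch, as in [10], then $\kappa$ is replaced by $\kappa\circ\kappa$. Differentiating these recursions and applying Lemma A.3 with a constant kernel gives $c_n'(1)\asymp n^{\gamma-1}$ and, for $\theta=1$, $c_n'(0)\asymp n^{\beta-1}$. The exponents are listed in Table 5.1.

**Table 5.1.** Stability exponents. The post-activation entries are rounded roots of Equations (3.3) and (3.4).

| Layer | $\gamma$ for $\theta=0$ | $\gamma$ for $\theta=1$ | $\beta$ for $\theta=1$ |
|---|---|---|---|
| Outer ReLU deleted | $1$ | $\chi\approx1.467$ | $\chi/2\approx0.733$ |
| Pre-activation [10] | $1$ | $\chi^2\approx2.152$ | $\chi^2/4\approx0.538$ |
| Post-activation [9] | $0.209$ | $2.717$ | $0.092$ |

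The obstacle has two opposite effects. It erases perturbations, which gives $\gamma<\lambda$. It also places the fraction $2/\pi$ of the squared norm of the features in a mean that is common to all inputs. Batch normalization removes this mean and rescales what is left, which multiplies $\lambda$ by $\pi/(\pi-2)$. Without normalization only the first effect is present, and the original layer is the most stable of the three. With batch normalization the second effect dominates, and it is the least stable.

## 6 Discussion

We have determined how the obstacle identified in [25] changes the forward stability of a random ResNet. Batch normalization limits the features to the order $\sqrt L$, but it turns the obstacle from a stabilizer into a source of sensitivity. The comparison in Table 5.1 is consistent with the observation in [10] that the position of the ReLU matters most at very large depth.

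The theorems concern initialization and make no claim about trained weights. They are asymptotic in the depth, the power $C_0$ has not been optimized, and the batch must have large effective dimension. Convolutional layers, small batches, and fixed widths remain open.

## Appendix A. Proofs of the Main Results

We begin with three lemmas. Set $p_{n,k}:=\mathbb P(M_{n,k}>0)$ and $P_{n,k}(r):=\mathbb P(M_{n,k}>0,\ M_{n,k}'>0)$, where $M'_{n,k}$ is built from $\xi'$ and the correlations are $r$. For $r\in\mathbb R^n$, write $|r|_1:=\frac1n\sum_k|r_k|$.

**Lemma A.1.** *We have $\mathbb EX_n^2=n(1+O(n^{-1/4}))$ and $w_n=\omega n(1+O(n^{-1/4}))$. For $1\le k\le n$,*

$$|p_{n,k}-F(k/n)|\le Cn^{-1/34},\qquad|P_{n,k}(r)-P_{n,k}(\tilde r)|\le C|r-\tilde r|_1^{1/17}.$$

*Proof.* Let $S_j=W(j)$ for a Brownian motion $W$, and set $R_n:=\max_{0\le j<n}\sup_{j\le t\le j+1}|W(t)-W(j)|$. Then

$$\mathbb ER_n^4\le Cn,\qquad\big|X_n-\big(W(n)-\min_{[0,n]}W\big)\big|\le R_n. \tag{A.1}$$

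By Theorem B.2, the variable in parentheses has the law of $\sqrt n\,|\xi_1|$. This gives the two moment estimates. Since $\mathbb P(R_j>j^{3/8})\le Cj^{-1/2}$, it also gives

$$\mathbb P(|X_j-a|\le t\sqrt j)\le C(t+j^{-1/8})\quad\text{for all }a\in\mathbb R,\ t>0,\ j\ge1 .$$

Write $M=M_{n,k}$ as a sum of three independent terms:

$$M=X_{k-1}+\xi_k+\min_{k\le j\le n}(S_j-S_k).$$

The last term has the law of $-X_{n-k}$, and one of $k-1$ and $n-k$ is at least $(n-1)/2$. Hence $\mathbb P(|M|\le t\sqrt n)\le C(t+n^{-1/8})$. Because of the term $\xi_k$, this probability is also at most $t\sqrt n$. Using the first bound for $t\ge1/n$ and the second otherwise, we find that it is at most $Ct^{1/8}$ for all $t>0$.

Consequently, if $\mathbb E(M-\tilde M)^2\le ns$, then taking $t=s^{8/17}$ yields

$$\mathbb P\big(\mathbf 1\{M>0\}\ne\mathbf 1\{\tilde M>0\}\big)\le Ct^{1/8}+s/t^2\le Cs^{1/17}. \tag{A.2}$$

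Apply this to $\tilde M=\min_{[k,n]}W-\min_{[0,k]}W$. We have $|M-\tilde M|\le2R_n$, and $\mathbb P(\tilde M>0)=F(k/n)$ by Theorem B.2. This proves the estimate for $p_{n,k}$.

For the last estimate, realize $\xi_j'=r_j\xi_j+(1-r_j^2)^{1/2}\xi_j''$, using the same independent Gaussians $\xi,\xi''$ for $r$ and $\tilde r$. The two versions of $\xi_j'$ differ by a centered variable of variance at most $4|r_j-\tilde r_j|$. By Doob's inequality, Equation (A.2) applies to the two versions of $M'_{n,k}$ with $s=C|r-\tilde r|_1$. ∎

Let $G_n:=\kappa\circ\Phi_n$, so that $\rho_{n+1}=G_n(\rho_1,\dots,\rho_n)$. Write $\mathbf 1=(1,\dots,1)$. The use of power series in the next lemma follows [6, 15].

**Lemma A.2.** *The functions $\Phi_n$ and $G_n$ are power series with nonnegative coefficients of sum one, and are $C^1$ on $[-1,1]^n$. Their partial derivatives are nonnegative, are largest at $\mathbf 1$, and are positive on $(-1,1]^n$. Moreover,*

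$$n|\partial_kG_n(r)-\partial_kG_n(\tilde r)|\le C|r-\tilde r|_1^{1/17},\qquad n\,\partial_kG_n(\mathbf 1)=\lambda F(k/n)+O(n^{-\delta}). \tag{A.3}$$

*If $\theta=1$, then*

$$n\,\partial_kG_n(0)=\tfrac\lambda2F(k/n)^2+O(n^{-\delta}),\qquad|\Phi_n(r)|\le\sum_k\pi_{n,k}|r_k|, \tag{A.4}$$

*where $0\le\pi_{n,k}\le C/n$ and $\sum_k\pi_{n,k}=1$. In particular, in this case $|c_n|\le|\rho|$ and $|\rho_n|\le|\rho|$.*

*Proof.* Apply Theorem B.1 to the Lipschitz function $\xi\mapsto N_n(X_n)$. We obtain $\Phi_n(r)=\sum_\alpha q_\alpha r^\alpha$ with $q_\alpha\ge0$ and $\sum_\alpha q_\alpha=1$. By Equation (2.5),

$$\partial_k\Phi_n(r)=P_{n,k}(r)/w_n\le p_{n,k}/w_n\le C/n .$$

If all $r_j>-1$, then with positive probability all increments of both walks are positive, so $P_{n,k}(r)>0$. For $n=1$ we have $w_1=1/(2\chi)$, and therefore

$$\kappa'(c)=\chi\,(1-\pi^{-1}\arccos c).$$

Thus $\kappa$ is strictly convex, $\kappa'$ is $\frac12$-Hölder, $\kappa'(1)=\chi$, and $\kappa'(0)=\chi/2$. The claims about $G_n$ follow from the chain rule and Lemma A.1, since $P_{n,k}(\mathbf 1)=p_{n,k}$ and $P_{n,k}(0)=p_{n,k}^2$, and since $\Phi_n(0)=q_0=0$ when $\theta=1$.

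For $\alpha\ne0$, the inequality of arithmetic and geometric means gives

$$|r^\alpha|\le\prod_k|r_k|^{\alpha_k/|\alpha|}\le\sum_k\frac{\alpha_k}{|\alpha|}|r_k| .$$

So we may take $\pi_{n,k}:=\sum_{\alpha\neq0}q_\alpha\alpha_k/|\alpha|\le\partial_k\Phi_n(\mathbf 1)$. ∎

**Lemma A.3.** *Let $H\ge0$ be Hölder continuous on $[0,1]$, and let $\gamma>0$ satisfy $\int_0^1t^{\gamma-1}H(t)\,dt=1$. Suppose that $a_{n,k}>0$ and $|na_{n,k}-H(k/n)|\le Cn^{-\delta}$ for $1\le k\le n$. If $s_1>0$ and $s_{n+1}=\sum_{k\le n}a_{n,k}s_k$, then $n^{1-\gamma}s_n$ has a limit in $(0,\infty)$.*

*Proof.* Here the constants may depend on all the data. The sequence $y_n:=n^{1-\gamma}s_n$ satisfies $y_{n+1}=\sum_kb_{n,k}y_k$, where $b_{n,k}:=a_{n,k}(k/(n+1))^{\gamma-1}$. Put $b_{n,n+1}:=0$, and let $U$ have density $t^{\gamma-1}H(t)$ on $(0,1)$. For some $\nu>0$,

$$\sum_{k=1}^{n+1}\big|b_{n,k}-\mathbb P(\lceil xU\rceil=k)\big|\le Cn^{-2\nu}\quad\text{for all }x\in(n,n+1]. \tag{A.5}$$

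Indeed, the terms with $k\le\sqrt n$ or $k=n+1$ contribute $O(n^{-\gamma/2}+n^{-1})$. For the other terms, on the interval $((k-1)/x,k/x]$ we have $t^{\gamma-1}=(k/(n+1))^{\gamma-1}(1+O(n^{-1/2}))$ and $H(t)=H(k/n)+O(n^{-\delta})$. Each of them is therefore $O(n^{-1-\delta}(k/n)^{\gamma-1})$, and their sum is $O(n^{-\delta})$.

Take $x=n+1$. Then $\sum_kb_{n,k}=1+O(n^{-2\nu})$. Since $\mathbb EU^{-\nu}>1$, Fatou's lemma also gives $\sum_kb_{n,k}k^{-\nu}\ge(1+\delta)(n+1)^{-\nu}$ for large $n$. Hence, for large $n$,

$$\sum_kb_{n,k}(2-k^{-\nu})\le2-(n+1)^{-\nu},\qquad\sum_kb_{n,k}(1+k^{-\nu})\ge1+(n+1)^{-\nu}.$$

Every $y_n$ is positive, so induction yields $C^{-1}(1+n^{-\nu})\le y_n\le C(2-n^{-\nu})$.

Set $f(t):=y_{\lceil e^t\rceil}$ for $t>0$ and $f(t):=0$ otherwise. By Equation (A.5) and the boundedness of $y$,

$$z(t):=f(t)-\mathbb Ef(t+\log U)=O(e^{-2\nu t}+e^{-\gamma t})\quad\text{for }t>0 .$$

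The function $z$ is continuous almost everywhere, and $-\log U$ has a density and a finite mean. By Theorem B.3, $f$ converges at infinity. The limit is positive by the lower bound on $y_n$. ∎

**Proof of Theorem 3.1.** The integral $\int_0^1t^{\gamma-1}F(t)\,dt$ decreases continuously and strictly from $2\log2$ to $0$ as $\gamma$ runs over $(0,\infty)$. It equals $\frac12$ at $\gamma=1$. Since $\lambda\ge1$, the root exists and is unique, and $\gamma-1$ has the sign of $\lambda-2$. The second form of Equation (3.3) follows by integration by parts, because $\int_0^1t^\gamma\,dF=\Gamma(\gamma+\frac12)/(\sqrt\pi\,\Gamma(\gamma+1))$.

Let $s_n:=\rho_n'(1)$ and $a_{n,k}:=\partial_kG_n(\mathbf 1)$. Then $s_1=1$, $s_{n+1}=\sum_ka_{n,k}s_k$, and $c_n'(1)=s_{n+1}/\chi$. By Equation (A.3), Lemma A.3 applies with $H=\lambda F$. The bounds on $c_n'(\rho)$ follow from Lemma A.2 and the chain rule. ∎

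We keep the notation $s_n$ and $a_{n,k}$. The quantities $e_n:=1-\rho_n$ satisfy $0\le e_n\le e_1s_n$ and

$$e_{n+1}=\sum_{k\le n}\tilde a_{n,k}e_k,\qquad\tilde a_{n,k}:=\int_0^1\partial_kG_n(1-te_1,\dots,1-te_n)\,dt .$$

Since $\gamma>0$, we have $\frac1n\sum_{k\le n}e_k\le Ce_1n^{\gamma-1}$. Thus Equation (A.3) gives

$$0\le n(a_{n,k}-\tilde a_{n,k})\le C(e_1n^{\gamma-1})^{1/17}. \tag{A.6}$$

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1. For the lower bound, first take $\rho=0$. Since $\gamma<1$, Equation (A.6) shows that $\tilde a_{n,k}$ satisfies the assumptions of Lemma A.3 with $H=\lambda F$. Hence

$$1-c_n(0)\ge e_{n+1}/\chi\ge C^{-1}n^{\gamma-1}.$$

By Lemma A.2, $c_n$ is nondecreasing on $[-1,1]$ and convex on $[0,1]$, with $c_n(1)=1$. Therefore $1-c_n(\rho)\ge\frac12(1-\rho)(1-c_n(0))$ on $[-1,1]$. ∎

**Proof of Theorem 3.3.** The left side of Equation (3.4) is continuous and strictly decreasing in $\beta\ge0$. At $\beta=1$ it equals $\frac\lambda2(\frac12-\frac2{\pi^2})<1$. The series

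$$\arcsin^2\sqrt t=t+\tfrac13t^2+\tfrac8{45}t^3+\tfrac4{35}t^4+\cdots$$

has positive coefficients, so the value at $\beta=0$ exceeds $\frac2{(\pi-1)(\pi-2)}\big(1+\frac16+\frac8{135}+\frac1{35}\big)>1$. This gives the root.

If $\rho=0$, then $c_n=0$ for all $n$. Now fix $\rho\in[-1,1)$ with $\rho\ne0$, and allow the constants to depend on it. By Lemma A.2, all $\rho_n$ and $c_n$ have the sign of $\rho$, and $|c_n|\le|\rho|$. Let $\vartheta:=\kappa(\rho)/\rho$ if $\rho>0$, and $\vartheta:=\chi/2$ if $\rho<0$. Strict convexity of $\kappa$ gives $\vartheta<1$ and

$$|\rho_{n+1}|\le\vartheta|c_n|\le\vartheta\sum_k\pi_{n,k}|\rho_k| .$$

For $0<\nu<\frac12$, the bound $\pi_{n,k}\le C/n$ implies

$$\sum_k\pi_{n,k}\Big(\frac k{n+1}\Big)^{-\nu}\le1+C\int_0^1(t^{-\nu}-1)\,dt\le1+C\nu .$$

Choose $\nu$ with $\vartheta(1+C\nu)\le1$. Then $|\rho_n|\le n^{-\nu}$ by induction.

Since $G_n(0)=0$, we can write $\rho_{n+1}=\sum_k\hat a_{n,k}\rho_k$ with $\hat a_{n,k}:=\int_0^1\partial_kG_n(t\rho_1,\dots,t\rho_n)\,dt>0$. By the decay just proved and Equations (A.3) and (A.4), Lemma A.3 applies to $|\rho_n|$ with $H=\frac\lambda2F^2$ and exponent $\beta$. Finally, $c_n\sim\rho_{n+1}/\kappa'(0)$. ∎

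**Proof of Theorem 3.4.** We use a contraction argument of the type familiar from distributional fixed-point equations [20]. Put $p:=\gamma-1>0$ and $q:=18/17$. By Equation (3.3),

$$\varrho:=\lambda\int_0^1t^{pq}F(t)\,dt<1 .$$

*Step 1: small perturbations.* Let $\ell_n:=e_1s_n-e_n\ge0$. Then $\ell_1=0$, and Equation (A.6) gives

$$\ell_{n+1}\le\sum_ka_{n,k}\ell_k+C(e_1n^p)^q .$$

The sum $\sum_ka_{n,k}(k/n)^{pq}$ tends to $\varrho$, so it is at most $(1+\varrho)/2$ for $n\ge n_0$. For $n\le n_0$ the recursion gives $\ell_n\le Ce_1^q$. Induction with a sufficiently large constant now yields

$$0\le e_1s_n-e_n\le C(e_1n^p)^q\quad\text{for all }n\text{ and }\rho. \tag{A.7}$$

Since $e_{n+1}/\chi\le1-c_n\le e_1s_{n+1}/\chi$, this proves the last statement of the theorem.

*Step 2: the continuous functional.* Realize $dW'=r\,dW+(1-r^2)^{1/2}dW''$ with $W''$ independent of $W$. By Doob's inequality, $\Phi$ is continuous in $L^1(0,1)$. If $r$ takes the value $r_k$ on $(\frac{k-1}n,\frac kn]$, then Equation (A.1) and Brownian scaling give

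$$|\Phi_n(r_1,\dots,r_n)-\Phi[r]|\le Cn^{-1/4}.$$

Approximating by step functions and using $0\le\partial_k\Phi_n\le p_{n,k}/w_n$, we obtain

$$|\Phi[r]-\Phi[\tilde r]|\le\frac1\omega\int_0^1F(t)\,|r(t)-\tilde r(t)|\,dt . \tag{A.8}$$

*Step 3: convergence.* Let $\psi_n(z):=\rho_n((1-zn^{-p})_+)$. These functions take values in $[0,1]$, are nonincreasing, and are uniformly Lipschitz. The value $\psi_{n+1}(z)$ is $G_n$ evaluated at the numbers $\psi_k(z(k/(n+1))^p)$, $k\le n$. By Step 2,

$$\psi_{n+1}(z)=\kappa\big(\Phi[t\mapsto\psi_{\lceil nt\rceil}(zt^p)]\big)+o(1).$$

Let $\Delta(z):=\limsup_{n,n'\to\infty}|\psi_n(z)-\psi_{n'}(z)|$. Equation (A.8), the bound $\kappa'\le\chi$, and the reverse Fatou lemma give

$$\Delta(z)\le\lambda\int_0^1F(t)\,\Delta(zt^p)\,dt . \tag{A.9}$$

Since $n^{-p}s_n\to\chi K$, Equation (A.7) gives $\Delta(z)\le Cz^q$. Iterating Equation (A.9) yields $\Delta(z)\le C\varrho^jz^q$ for every $j$. Thus $\psi_n$ converges to a Lipschitz function $\psi$, and $\psi(z)=1-\chi Kz+O(z^q)$.

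By Step 2 again,

$$c_n((1-zn^{-p})_+)\to\Psi(z):=\Phi[t\mapsto\psi(zt^p)],$$

and $\psi=\kappa\circ\Psi$. The function $\Psi$ is Lipschitz with $\Psi(0)=1$, and $\kappa(c)=1-\chi(1-c)+O((1-c)^{3/2})$. This proves Equation (3.6). The absolute difference of two solutions of Equation (3.6) is $O(z^q)$ and satisfies Equation (A.9), so it vanishes.

*Step 4: the shape of the limit.* The function $\Psi$ is nonincreasing, and its limit $a$ at infinity lies in $[0,1)$. By Equations (3.6) and (A.4), $a=\Phi[\kappa(a)]\le\kappa(a)$. Since $\kappa(c)<c$ on $(0,1)$, we have $a=0$.

By Lemma A.2, $z\mapsto c_n(\exp(-zn^{-p}))$ is the Laplace transform of a probability measure. It converges to $\Psi$ because $c_n'\le Cn^p$. The continuity theorem for Laplace transforms shows that $\Psi$ is also such a transform, and $a=0$ excludes an atom at zero.

By monotonicity, the convergence in Step 3 is uniform in $z\ge0$. This proves Equation (3.7) for $\rho\ge0$. For $\rho<0$, we use $|c_n(\rho)|\le|c_n(-1)|\to0$, which follows from Theorem 3.3, and $\Psi(n^p)\to0$. ∎

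To prove Theorem 4.1, we need an estimate for one normalization. Consider a list of vectors $h=(h(0),h(1),\dots,h(m))$, where index $0$ refers to the tracked input and the other indices refer to the batch. Define

$$\|h\|_*^2:=\|h(0)\|^2+\frac1m\sum_{j\ge1}\|h(j)\|^2,$$

$$\zeta(h):=\Big((\|h(0)\|-1)^2+\frac1m\sum_{j\ge1}(\|h(j)\|-1)^2\Big)^{1/2}+\Big(\frac1{m^2}\sum_{j,l\ge1}\langle h(j),h(l)\rangle^2\Big)^{1/4}.$$

The last term is the Schatten 4-norm of the matrix with columns $h(j)/\sqrt{md}$, $j\ge1$. That norm is dominated by the Frobenius norm, so

$$\zeta(h)\le\zeta(\tilde h)+2\|h-\tilde h\|_* . \tag{A.10}$$

**Lemma A.4.** *There is an absolute constant $\zeta_0\in(0,1)$ with the following property. Let $h,h'$ be deterministic lists with $\zeta:=\max(\zeta(h),\zeta(h'))\le\zeta_0$, and let $A$ have independent $\mathcal N(0,1/d)$ entries. Then*

$$\mathbb E\|B(Ah)-Ah\|_*^2\le C\zeta^2, \tag{A.11}$$

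$$\mathbb E\|B(Ah)-B(Ah')-A(h-h')\|_*^2\le C\zeta^2\|h-h'\|_*^2+\frac Cm\sum_{j\ge1}\|h(j)-h'(j)\|^2, \tag{A.12}$$

*where each list is normalized with the statistics of its own entries $1,\dots,m$.*

*Proof.* Fix one coordinate. Let $y(j)$ be this coordinate of $Ah(j)$, and let $\mu,\sigma$ be its batch statistics. Then $\mu$ is a centered Gaussian with variance $m^{-2}\sum_{j,l\ge1}\langle h(j),h(l)\rangle\le\zeta^2$.

Also, $\sigma^2=\sum_il_ig_i^2$, where the $g_i$ are independent standard Gaussians and the $l_i$ are the eigenvalues of the batch covariance of $h/\sqrt d$. The covariance is dominated by the second moment matrix, so $\sum_il_i^2\le\zeta^4$. Moreover, $\sum_il_i=1+O(\zeta)$. The Marcinkiewicz–Zygmund inequality gives $\|\sigma^2-1\|_{L^{16}}\le C\zeta$.

For small $\zeta_0$ we have $\sum_il_i\ge\frac12$. Since $l_i\le\zeta_0^2$, concavity of the logarithm gives

$$\mathbb Ee^{-t\sigma^2}=\prod_i(1+2tl_i)^{-1/2}\le(1+2t\zeta_0^2)^{-1/(4\zeta_0^2)} .$$

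Thus $\mathbb E\sigma^{-16}=\frac1{7!}\int_0^\infty t^7\,\mathbb Ee^{-t\sigma^2}dt\le C$ if $\zeta_0<1/6$. As $|\sigma^{-1}-1|\le|\sigma^2-1|/\sigma$, we conclude that

$$\|\mu\|_{L^8}+\|\sigma^{-1}-1\|_{L^8}\le C\zeta .$$

The same holds for $h'$. Equation (A.11) now follows from $B(y)-y=(\sigma^{-1}-1)y-\mu/\sigma$, Hölder's inequality, and $\|h\|_*\le C$. For Equation (A.12), use

$$B(y)-B(y')-(y-y')=(\sigma^{-1}-1)(y-y')-\frac{\mu-\mu'}\sigma-\frac{(y'-\mu')(\sigma-\sigma')}{\sigma\sigma'} .$$

Both $|\mu-\mu'|$ and $|\sigma-\sigma'|$ are at most $\big(\frac1m\sum_{j\ge1}(y(j)-y'(j))^2\big)^{1/2}$. The $L^8$ norm of this variable is at most $C\big(\frac1m\sum_{j\ge1}\|h(j)-h'(j)\|^2\big)^{1/2}$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 4.1.** We write $\mathcal E$ for any bound of the form $CL^C\eta^\delta$, with constants independent of the layer $n\le L$, the inputs, and the dimensions. Since $\eta\le2$, such bounds are preserved by sums, positive powers, and multiplication by $CL^C$. We will repeatedly use the discrete Gronwall inequality:

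$$\varepsilon_1=0\ \text{ and }\ \varepsilon_{n+1}\le(1+C/n)\varepsilon_n+\mathcal E\ \text{ for }n<L\quad\Longrightarrow\quad\max_{n\le L}\varepsilon_n\le\mathcal E . \tag{A.13}$$

Split the layer (2.6) as

$$h_1=N_n(x^n),\quad z_1=A_1^nh_1,\quad h_2=N_1((z_1)_+),\quad z_2=A_2^nh_2,\quad x^{n+1}=(x^n+z_2)_+ . \tag{A.14}$$

We write $z=Ah$ for either multiplication. A prime on a feature marks the computation for $v$, and $\Delta z:=(z-z')/|u-v|$.

*Step 1: a process with independent coordinates.* We construct a barred process which starts from $\bar x^1=x^1$ and follows Equation (A.14), except that each multiplication is slightly modified. The coupling uses square roots of covariance matrices, as in [3].

Let $[\bar h]$ be the $d\times3$ matrix with columns $\bar h,\bar h',\Delta\bar h$. Suppose that it depends only on the matrices preceding $A$, and that its rows are i.i.d. with second moment matrix $\Sigma$. Take a measurable polar decomposition $[\bar h]=\sqrt d\,Q\hat\Sigma^{1/2}$, where $\hat\Sigma:=[\bar h]^T[\bar h]/d$ and $Q^TQ=I$. Then $Z:=\sqrt d\,AQ$ is a standard Gaussian matrix, independent of the preceding matrices. Define

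$$[\bar z]:=Z\Sigma^{1/2}.$$

Its third column is indeed $\Delta\bar z$, because $(1,-1,-|u-v|)\in\ker\Sigma$. Note that $[\bar z]$ is an odd function of $A$.

By induction, the coordinates of $(\bar z_1,\bar z_1')$ are independent standard Gaussian pairs with correlation $c_n$, and those of $(\bar z_2,\bar z_2')$ have correlation $\rho_{n+1}$. Hence the coordinates of the two barred features in layer $n$ are independent copies of $(X_n,Y_n)$.

The entries of $\Delta\bar z_1$ and $\Delta\bar z_2$ are Gaussian, with variances at most $c_n'(1)$ and $s_{n+1}$. Since ReLU is 1-Lipschitz, all barred entries and their difference quotients have fourth moments at most $CL^C$. As $A[\bar h]=Z\hat\Sigma^{1/2}$, Theorem B.4 gives

$$\frac1d\,\mathbb E\|A[\bar h]-[\bar z]\|_F^2=\mathbb E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\sqrt3\,\mathbb E\|\hat\Sigma-\Sigma\|_F\le\frac{CL^C}{\sqrt d}\le\mathcal E . \tag{A.15}$$

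*Step 2: the features of ResNet($\theta$).* Let $\varepsilon_n:=\mathbb E\|x^n-\bar x^n\|^2$. The map $N_n$ is $Cn^{-1/2}$-Lipschitz, and $\mathbb E\|Ay\|^2=\mathbb E\|y\|^2$ whenever $y$ is independent of $A$. By Equation (A.15), each of $h_1,z_1,h_2,z_2$ differs from its barred version by at most $C\varepsilon_n/n+\mathcal E$ in mean square.

The difference $z_2-\bar z_2$ is odd in $A_2^n$, so it is orthogonal in $L^2$ to $x^n-\bar x^n$. Therefore $\varepsilon_{n+1}\le(1+C/n)\varepsilon_n+\mathcal E$, and all these errors are at most $\mathcal E$. The same holds for $v$. The variance bound for averages of independent coordinates then gives

$$\mathbb E\big|\|h\|^2-1\big|\le\mathcal E,\qquad\mathbb E\big|\langle h,h'\rangle-r\big|\le\mathcal E, \tag{A.16}$$

where $r=c_n$ for $h_1$ and $r=\rho_{n+1}$ for $h_2$.

*Step 3: the features of ResNet-BN.* Now $\theta=1$, and each feature is a list indexed by $0,\dots,m$. The unprimed list starts from $u$ and its batch, and the primed list from $v$ and its batch. Since $1/m\le\eta$, the quantity (2.3) for the second batch is at most $3\eta$. A tilde denotes ResNet(1) with the same weights and inputs.

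We first claim that $\mathbb E\zeta(\tilde h)^2\le\mathcal E$. The first term in $\zeta$ is controlled by Equation (A.16), since $(t-1)^2\le|t^2-1|$ for $t\ge0$. For the second term, let $\hat h(j):=\tilde h(j)/\max(1,\|\tilde h(j)\|)$. Then $\mathbb E\|\hat h-\tilde h\|_*^2\le\mathcal E$. Applying Equation (A.16) to each pair of batch inputs, and using the last statement of Lemma A.2, we get

$$\mathbb E\langle\hat h(j),\hat h(l)\rangle^2\le\mathbb E|\langle\tilde h(j),\tilde h(l)\rangle|\le|u_j\cdot u_l|+\mathcal E .$$

The average of the right side is at most $\sqrt\eta+\mathcal E$. The claim follows from Equation (A.10), and it holds for the primed list as well.

Define a *guarded network* by modifying Equation (A.14) as follows. At each multiplication let $\zeta:=\max(\zeta(h),\zeta(h'))$. Use $B(Ah)$ and $B(Ah')$ if $\zeta\le\zeta_0$, and use $Ah$ and $Ah'$ otherwise. The operation $B$ is unchanged by adding a constant vector or multiplying by a positive number. Hence the guarded network equals ResNet-BN as long as every $\zeta$ is at most $\zeta_0$.

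For the guarded network, let $\varepsilon_n$ be the sum of $\mathbb E\|x^n-\tilde x^n\|_*^2$ and its primed analog. We pass through Equation (A.14), using the claim and Equations (A.10) and (A.11), conditionally on $h$ and $h'$. At both multiplications this gives

$$\mathbb E\zeta^2+\mathbb E\|z-\tilde z\|_*^2+\mathbb E\|z'-\tilde z'\|_*^2\le C\varepsilon_n/n+\mathcal E .$$

The map $B$ is odd and $\zeta$ does not depend on $A$, so $z_2-\tilde z_2$ is again odd in $A_2^n$. Thus Equation (A.13) applies, and $\varepsilon_n\le\mathcal E$ and $\mathbb E\zeta^2\le\mathcal E$ throughout. By Markov's inequality and a union bound, the guarded network differs from ResNet-BN with probability at most $\mathcal E$.

*Step 4: difference quotients.* We treat the guarded network. For ResNet($\theta$), keep only index $0$ and omit the use of Lemma A.4. Extend each barred difference quotient to a list by repeating it at index $1$ in training mode, and setting it to zero at all other batch indices. For a feature $y$, put

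$$\mathsf d(y):=\big(\mathbb E\|\Delta y-\Delta\bar y\|_*^2\big)^{1/2}.$$

At a multiplication, Equations (A.12) and (A.15) give

$$\mathsf d(z)^2\le C\,\mathsf d(h)^2+C\,\mathbb E\Big[\big(\min(\zeta,1)^2+\tfrac1m\big)\|\Delta\bar h(0)\|^2\Big]+\mathcal E\le C\,\mathsf d(h)^2+\mathcal E . \tag{A.17}$$

The last inequality uses Cauchy–Schwarz, $\mathbb E\zeta^2\le\mathcal E$, and the fourth moments from Step 1.

At a ReLU, write $a_+-b_+=\Omega(a,b)(a-b)$, where $\Omega(a,b):=(a_++b_+)/(|a|+|b|)\in[0,1]$ and $\Omega(0,0):=0$. Then

$$|\Omega(a,b)-\Omega(\bar a,\bar b)|\le2\,\frac{|a-\bar a|+|b-\bar b|}{|\bar a|}.$$

Each argument $\bar a$ of a barred ReLU is a standard Gaussian plus an independent variable, so $\mathbb P(|\bar a|\le t)\le t$. By Steps 2 and 3, the coordinate average $s$ of $\mathbb E(|a-\bar a|^2+|b-\bar b|^2)$ is at most $\mathcal E$. The coordinate average of $\mathbb E|\Omega(a,b)-\Omega(\bar a,\bar b)|^4$ is therefore at most $\inf_{t>0}(t+8s/t^2)\le\mathcal E$. At the indices whose barred difference quotient is zero, we only use $\Omega\le1$. By Cauchy–Schwarz,

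$$\mathsf d(y_+)\le\mathsf d(y)+\mathcal E\quad\text{for }y=z_1\text{ and }y=x^n+z_2 . \tag{A.18}$$

Equations (A.17) and (A.18) yield $\mathsf d(z_2)^2\le C\,\mathsf d(x^n)^2/n+\mathcal E$. By oddness in $A_2^n$, we have $\mathsf d(x^n+z_2)^2=\mathsf d(x^n)^2+\mathsf d(z_2)^2$. Hence

$$\mathsf d(x^{n+1})\le(1+C/n)\,\mathsf d(x^n)+\mathcal E,$$

and $\mathsf d(x^L)\le\mathcal E$ by Equation (A.13).

*Step 5: conclusion.* For the barred process, the three random quantities in the theorem are averages of $d$ independent terms. Their variances are at most $CL^C/d$. Their means are the stated ones, since $\mathbb E(X_L-Y_L)^2=2w_L(1-c_L)$ and $|u-v|^2=2(1-\rho)$. Steps 2–4 and Markov's inequality prove the three estimates.

For the derivative, note that ResNet($\theta$) is piecewise affine. For ResNet-BN, Step 3 shows that all $\sigma_i$ of the unperturbed batch are positive outside an event of probability at most $\mathcal E$. When they are positive, every operation is locally Lipschitz and directionally differentiable, so $\dot x^L$ exists. Take a sequence $t\downarrow0$ with $v=u\cos t+\dot u\sin t$. With probability at least $1-\varepsilon$, the third estimate holds for infinitely many terms of this sequence. Passing to the limit and adjusting the constants completes the proof. ∎

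**Proof of Theorems 4.2 and 4.3.** Choose $C_0$ so that $\varepsilon=O(1/L)$ in Theorem 4.1. Since $\beta>0$ and $\gamma>0$, this error is negligible in each statement. The results now follow from Theorems 3.1–3.4, together with $\mathbb EX_L^2\sim L$ and $w_L\sim\omega L$. ∎

## Appendix B. Auxiliary Results

**Theorem B.1 (Hermite expansion; see [12]).** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz, with coefficients $\hat f_\alpha$ in the orthonormal Hermite basis. If $(\xi_k,\xi_k')$ are independent standard Gaussian pairs with correlations $r_k$, then*

$$\mathbb E[f(\xi)f(\xi')]=\sum_\alpha\hat f_\alpha^2r^\alpha,\qquad\mathbb E[\partial_kf(\xi)\,\partial_kf(\xi')]=\sum_\alpha\hat f_\alpha^2\,\partial_k(r^\alpha),$$

*and both series converge uniformly on $[-1,1]^n$.*

**Theorem B.2 (Lévy; see [17]).** *For a standard Brownian motion, $W(t)-\min_{[0,t]}W$ has the law of $|W(t)|$. The time of the minimum on $[0,1]$ is almost surely unique and has distribution function $F$.*

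**Theorem B.3 (Key renewal theorem; [7], Chapter XI).** *Let $T>0$ have a density and a finite mean. Let $f$ be bounded, measurable, and zero on $(-\infty,0]$. Suppose that $f(t)=z(t)+\mathbb Ef(t-T)$ for $t>0$, where $z$ is continuous almost everywhere and $|z(t)|\le Ce^{-\delta t}$. Then $f(t)\to\frac1{\mathbb ET}\int_0^\infty z(s)\,ds$ as $t\to\infty$.*

**Theorem B.4 (Powers–Størmer [19]).** *For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2\le\operatorname{tr}|\Sigma_1-\Sigma_2|$.*
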